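# Gaussian inference for Model Averaging estimators and its cost in prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Model averaging weights are chosen from the data, so the standard error that treats them as fixed is not valid in general. We determine how much prediction accuracy must be given up to make it valid. The setting is regression with Gaussian errors of known variance $\sigma^2$, an arbitrary design, an arbitrary mean and any $M$ least squares models. The target is the weighted average of the population coefficients of these models. For each $T\ge 24$, we construct non-randomized weights whose total prediction risk exceeds that of the best model by at most $T\sigma^2\log M$. After an explicit bias correction, the estimation error is Gaussian up to a remainder of order $T^{-1/2}$, and the fixed-weight variance is correct in expectation up to order $1/T$. Both bounds are in units of the largest candidate standard error, and neither depends on the sample size, the number of predictors or $M$. Conversely, on a suitable design with $M$ large, no weights with this prediction guarantee and no estimator can improve the order $1/T$. Weights obtained by Gaussian data splitting need an excess risk of order $T^2\sigma^2\log M$ in the worst case.

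**Keywords:** High-Dimensional Inference, Model Averaging, Oracle Inequality, Post-Selection Inference.

## 1 Introduction

When a regression has many predictors, the model is usually chosen from the data, and the usual standard errors ignore this choice. Model averaging (MA) has long been proposed as a remedy, with the hope of improving both prediction and the assessment of uncertainty (Buckland et al., 1997).

The prediction side is well developed. Weights based on Mallows' criterion are asymptotically optimal (Hansen, 2007; Peng et al., 2023); see Cui and Yang (2026) for recent work on non-nested models. Exponential weights (Leung and Barron, 2006) and $Q$-aggregation (Dai et al., 2012; Bellec, 2018) match the best of $M$ models up to the optimal remainder, of order $\sigma^2\log M$.

Inference is harder. Data-driven weights lead to non-Gaussian limits even in fixed dimension (Hjort and Claeskens, 2003; Zhang and Liu, 2019), and the distribution cannot be estimated uniformly (Pötscher, 2006).

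Léonard et al. (2025) asked for a high-dimensional MA estimator that both predicts well and is asymptotically normal. They average debiased Lasso estimators. All their candidates share one Gaussian term, so the weights affect only a negligible remainder. Their prediction benchmark is the best average of these dense estimators, and in their Table 2 the loss of the plain Lasso is between 1% and 17% of this benchmark. This leaves open the usual situation, where the candidates differ at first order and the weights matter.

Two general methods apply there. Simultaneous intervals (Berk et al., 2013) allow any weights, but multiply the width by a factor that can be of order $\sqrt{\log M}$. Randomization and splitting (Tian and Taylor, 2018; Rasines and Young, 2023; Zrnic and Jordan, 2023; Leiner et al., 2025) choose the model from noisier data, and the answer depends on the added noise.

In this paper, we modify Mallows' criterion so that the weights are stable in a sense that involves no dimension. For Gaussian errors of known variance and least squares candidates, we obtain three results.

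1. A bias-corrected MA estimator is approximately Gaussian around the averaged population coefficient, with the fixed-weight standard error. The approximation is uniform over the design, the mean and the list of models, provided this standard error is comparable to the largest candidate one (Theorem 1).
2. The weights satisfy an oracle inequality with leading constant one and remainder $T\sigma^2\log M$ (Theorem 2). For normality, $T$ may diverge arbitrarily slowly.
3. The resulting trade-off between prediction and variance is optimal up to constants, in the worst case over designs. For large $M$, no procedure with bounded $T$ gives nominal coverage with the fixed-weight standard error on every design (Theorem 3).

Several ingredients are borrowed. The correction is Stein's (1981), and its analysis by linearization follows Bellec and Zhang (2021, 2023). The risk calculation follows Leung and Barron (2006). Stable soft weights were used to obtain normality in argmin inference by Zhang et al. (2024), and the quadratic form in our criterion is familiar from kernel learning (Micchelli and Pontil, 2005). To our knowledge, the dimension-free stability of prediction-optimal weights and the matching lower bound are new.

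Section 2 presents the framework and Section 3 the estimator. Section 4 contains the main results and Section 5 two applications. Section 6 concludes, and Section 7 collects the remaining proofs.

## 2 Framework

We observe

$$Y=\mu+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$

together with an $n\times p$ design $\mathbf X$. The design is fixed, or independent of $\epsilon$ and conditioned upon. We allow $p>n$. The mean $\mu\in\mathbb R^n$ is arbitrary, so the linear model $\mu=\mathbf X\beta_0$ is a special case. The prediction risk is

$$R(\hat\beta):=\mathbb E\|\mathbf X\hat\beta-\mu\|^2 .$$

Here $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. The letter $C$ denotes absolute constants.

The candidates are linear estimators $\hat\beta_m=A_mY$, $m=1,\dots,M$, with hat matrices $S_m=\mathbf XA_m$. For a *least squares model*, $\hat\beta_m$ is the least squares estimator on a set of columns, completed by zeros, and $S_m$ is an orthogonal projection. Weights belong to the simplex $\mathcal H=\{\mathbf w\in[0,1]^M:\sum_m w_m=1\}$.

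Candidate $m$ estimates its population coefficient $\beta_m=A_m\mu$, and our target is

$$\beta(\mathbf w):=\sum_{m=1}^M w_m\beta_m ,$$

evaluated at the chosen weights. When the weights select one model, this is the target of Berk et al. (2013). When all candidates are unbiased for a coefficient, it is the true value of that coefficient.

In general, the center cannot be $\beta_0$ if we want to predict well. To see this, let $\mathbf X$ have orthonormal columns. An estimator that is nearly Gaussian around $\beta_0$ satisfies $\mathbb P(\hat\beta_j\ge\sigma)\ge0.4$ when $\beta_0$ is $\sigma$ times the $j$th unit vector. The likelihood ratio against $\beta_0=0$ has second moment $e$. By the Cauchy–Schwarz inequality, the same event has probability at least $0.16/e$ at $\beta_0=0$. If this holds for every $j$, then $R(\hat\beta)\ge\sigma^2p/20$ at a point where the empty model has risk zero.

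For a contrast $c\in\mathbb R^p$, put $a_m=A_m^Tc$ and

$$s_c:=\sigma\max_m\|a_m\|,\qquad \mathrm{se}_c(\mathbf w):=\sigma\Big\|\sum_m w_ma_m\Big\|.$$

Thus $s_c$ is the largest standard error among the candidates. The *fixed-weight standard error* $\mathrm{se}_c(\mathbf w)\le s_c$ is the one that would be correct for non-random weights.

## 3 Proposed procedure

Given smooth weights $\hat{\mathbf w}=\hat{\mathbf w}(Y)$, we define the MA estimator and its debiased version by

$$\hat\beta^{MA}:=\sum_{m=1}^M\hat w_m\hat\beta_m,\qquad \hat\beta^{d}:=\hat\beta^{MA}-\sigma^2\sum_{m=1}^MA_m\nabla\hat w_m,\tag{2}$$

where the gradient is taken with respect to $Y$. The second term removes the bias caused by choosing the weights from the data. Throughout, we work under two assumptions.

**Assumption 1.** *Model (1) holds and $\sigma>0$ is known.*

**Assumption 2.** *The matrices $A_m$ do not depend on $Y$, and each $S_m$ is symmetric with eigenvalues in $[0,1]$.*

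Assumption 2 covers least squares models, ridge estimators and fixed averages of these.

### 3.1 Choice of the weight vector

Fix $\kappa\ge2$, $T>0$ and prior weights $\pi_m>0$ summing to one. Write $\bar S_m=I_n-S_m$ and $\mathrm{KL}(\mathbf w)=\sum_m w_m\log(w_m/\pi_m)$. We take

$$\hat{\mathbf w}:=\arg\min_{\mathbf w\in\mathcal H}C_n(\mathbf w),\qquad C_n(\mathbf w):=F(\mathbf w)+2\sigma^2\sum_m w_m\operatorname{tr}S_m+T\sigma^2\,\mathrm{KL}(\mathbf w),\tag{3}$$

where

$$F(\mathbf w):=\min\Big\{\sum_m w_m\big(\|\bar S_m(Y+v_m)\|^2+\kappa\|v_m\|^2\big):\ v_m\in\mathbb R^n,\ \sum_m w_mv_m=0\Big\}.\tag{4}$$

Each model may thus perturb the data at a quadratic cost, as long as the perturbations average to zero. At the $m$th vertex of $\mathcal H$, $C_n$ equals Mallows' criterion plus $T\sigma^2\log(1/\pi_m)$.

Let $N_m=\kappa I_n+\bar S_m^2$ and $H(\mathbf w)=(\sum_m w_mN_m^{-1})^{-1}$. Under the constraint, the objective in (4) equals $\sum_m w_m(Y+v_m)^TN_m(Y+v_m)-\kappa\|Y\|^2$. A Lagrange multiplier then gives

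$$Y+v_m=N_m^{-1}H(\mathbf w)Y,\qquad F(\mathbf w)=Y^TH(\mathbf w)Y-\kappa\|Y\|^2.\tag{5}$$

**Remark 1.** For least squares models and $\kappa=2$, with $S=\sum_m w_mS_m$, this reads

$$F(\mathbf w)=Y^T(I_n-S)(I_n+S/2)^{-1}Y.$$

Mallows averaging uses $Y^T(I_n-S)^2Y$ and no entropy term. Exponential weights use $Y^T(I_n-S)Y$ with the entropy term.

From now on, $H$ and $v_m$ are evaluated at $\hat{\mathbf w}$. Put $\mathbf V=(v_1,\dots,v_M)$, $\Lambda=\operatorname{diag}(\hat{\mathbf w})$ and

$$\eta^2:=\frac{\kappa+1}{2T},\qquad U:=\min_{z\in\mathbb R^n}\sum_m\hat w_m\|\bar S_m^2Y-z\|^2 .$$

The next result is the key to the paper. The derivative of the weights is a ridge regression operator, so it is bounded however many candidates there are and however far apart they lie.

**Proposition 1.** *Under Assumption 2, problem (3) has a unique solution. It has positive entries and is a smooth function of $Y$, with Jacobian*

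$$J=\Big(\mathbf V^TH\mathbf V+\tfrac{T\sigma^2}{2}\Lambda^{-1}\Big)^{-1}\mathbf V^TH .$$

*Moreover, for all $Y,u\in\mathbb R^n$,*

$$\sum_m\frac{(u^T\nabla\hat w_m)^2}{\hat w_m}\le\frac{\eta^2\|u\|^2}{\sigma^2},\tag{6}$$

$$\sum_m\frac{\|\nabla\hat w_m\|^2}{\hat w_m}\le\frac{9U}{T^2\sigma^4},\qquad \sum_m\hat w_m\|\bar S_mY\|^2-F(\hat{\mathbf w})\le\frac U\kappa.\tag{7}$$

*Proof.* The function

$$Y^TH(\mathbf w)Y=\max_\nu\Big\{2\nu^TY-\sum_m w_m\nu^TN_m^{-1}\nu\Big\}$$

is smooth and convex in $\mathbf w$. The entropy has a positive definite Hessian and an infinite slope at the boundary of $\mathcal H$. Hence the minimizer is unique and interior, and it is smooth by the implicit function theorem.

With $\nu=HY$, the first-order condition says that

$$-\nu^TN_m^{-1}\nu+2\sigma^2\operatorname{tr}S_m+T\sigma^2\log(\hat w_m/\pi_m)$$

does not depend on $m$. Differentiating and using (5), we find that $-2v_m^Td\nu+T\sigma^2d\hat w_m/\hat w_m$ does not depend on $m$ either. Its $\hat{\mathbf w}$-average is zero, so it vanishes. Differentiating $\sum_m\hat w_mN_m^{-1}\nu=Y$ gives $d\nu=H(dY-\mathbf V\,d\hat{\mathbf w})$. These two relations yield $J$.

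Let $G$ be the left-hand side of the second inequality in (7). Multiplying all the $v_m$ by a common scalar cannot improve (4), which implies

$$G=\sum_m\hat w_mv_m^TN_mv_m=-\sum_m\hat w_mv_m^T\bar S_m^2Y .$$

Since $\sum_m\hat w_mv_m=0$, we obtain

$$\kappa\sum_m\hat w_m\|v_m\|^2\le G\le\Big(U\sum_m\hat w_m\|v_m\|^2\Big)^{1/2}.$$

Thus $\sum_m\hat w_m\|v_m\|^2\le U/\kappa^2$ and $G\le U/\kappa$.

Finally, let $K=H^{1/2}\mathbf V\Lambda^{1/2}$ and $t=T\sigma^2/2$. Then

$$\Lambda^{-1/2}J=(K^TK+tI_M)^{-1}K^TH^{1/2}.$$

We have $H\preceq(\kappa+1)I_n$, and $x/(x^2+t)\le\min\{1/(2\sqrt t),x/t\}$ for $x\ge0$. So the squared operator norm of $\Lambda^{-1/2}J$ is at most $(\kappa+1)/(4t)$, which is (6). Its squared Frobenius norm is at most $(\kappa+1)\|K\|_F^2/t^2\le(1+1/\kappa)^2U/t^2$. This gives the first inequality in (7), because $\kappa\ge2$. □

## 4 Theoretical properties

Our first result splits the error into a Gaussian term and a remainder. Let $\bar{\mathbf w}=\mathbb E\hat{\mathbf w}$ and $\bar A=\sum_m\bar w_mA_m$.

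**Theorem 1.** *Under Assumptions 1–2, for every design and every $\mu$,*

$$\hat\beta^d-\beta(\hat{\mathbf w})=W+\Delta,\qquad W:=\bar A\epsilon\sim\mathcal N(0,\sigma^2\bar A\bar A^T),\qquad \mathbb E\Delta=0,$$

*and the following hold for every contrast $c$.*

1. *For all $x>0$, $\ \mathbb P\{|c^T\Delta|>\eta s_c(1+3x)\}\le3e^{-x}$.*
2. *The fixed-weight variance satisfies*
$$\Big|\mathbb E\{c^T\hat\beta^d-c^T\beta(\hat{\mathbf w})\}^2-\mathbb E\,\mathrm{se}_c^2(\hat{\mathbf w})\Big|\le\eta^2s_c^2 .$$
3. *If $\mathrm{se}_c(\bar{\mathbf w})>0$ and $\vartheta:=\eta s_c/\mathrm{se}_c(\bar{\mathbf w})$, then*
$$\sup_{z\in\mathbb R}\Big|\mathbb P\Big\{\frac{c^T\hat\beta^d-c^T\beta(\hat{\mathbf w})}{\mathrm{se}_c(\hat{\mathbf w})}\le z\Big\}-\Phi(z)\Big|\le C\vartheta\log(2+1/\vartheta),$$
*where the ratio is set to zero if its denominator vanishes.*

None of these bounds involves $n$, $p$ or $M$.

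*Proof.* By scaling, take $\sigma=1$. Put $L=\eta s_c$, which we may assume positive. Regard $g=\sum_m\hat w_ma_m$ and $f=g-\mathbb Eg$ as functions of $\epsilon$. By (2),

$$c^T\hat\beta^d-c^T\beta(\hat{\mathbf w})=\epsilon^Tg-\operatorname{div}g,\qquad c^T\Delta=\epsilon^Tf-\operatorname{div}f .$$

Both have mean zero by Stein's identity.

By (6) and the Cauchy–Schwarz inequality, each coordinate of $g$ satisfies $\|\nabla g_i\|^2\le\eta^2\sum_m\hat w_ma_{m,i}^2$. Summing over $i$ gives

$$\|\nabla g\|_F^2\le\eta^2\sum_m\hat w_m\|a_m\|^2\le L^2.\tag{8}$$

For Lipschitz $g$, the second-order Stein formula (Bellec and Zhang, 2021, Theorem 2.1) states that

$$\mathbb E(\epsilon^Tg-\operatorname{div}g)^2=\mathbb E\|g\|^2+\mathbb E\operatorname{tr}\{(\nabla g)^2\}.$$

Together with (8), this proves part 2.

For part 1 we use a change of variables, as in Ramer (1974). Let $t=\pm1/(2L)$. By (8), $tf$ is $1/2$-Lipschitz, so $y\mapsto y+tf(y)$ is a diffeomorphism of $\mathbb R^n$. Therefore

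$$\mathbb E\big[\det(I_n+t\nabla f)\exp(-t\epsilon^Tf-t^2\|f\|^2/2)\big]=1 .$$

If $\|B\|_F\le1/2$, the power series of the logarithm gives $\log\det(I_n+B)\ge\operatorname{tr}B-\|B\|_F^2$. Hence $\mathbb E\exp(-t\,c^T\Delta-t^2\|f\|^2/2)\le e^{1/4}$. Markov's inequality, for both signs of $t$, shows that with probability at least $1-2e^{-x}$,

$$|c^T\Delta|\le2L(x+1/4)+\|f\|^2/(4L).$$

The Gaussian Poincaré inequality and (8) give $\mathbb E\|f\|^2\le L^2$, and $\|f\|$ is $L$-Lipschitz. By Gaussian concentration, with probability at least $1-e^{-x}$,

$$\|f\|\le L(1+\sqrt{2x}).\tag{9}$$

Since $(1+\sqrt{2x})^2\le2+4x$, part 1 follows.

For part 3 we may assume that $\vartheta$ is smaller than an absolute constant. Take $x=\log(1/\vartheta)$ and note that $|\mathrm{se}_c(\hat{\mathbf w})-\mathrm{se}_c(\bar{\mathbf w})|\le\|f\|$. Outside an event of probability $3\vartheta$, the ratio equals $(Z+\delta_1)/(1+\delta_2)$. Here $Z=c^TW/\mathrm{se}_c(\bar{\mathbf w})$ is standard normal, and $|\delta_1|,|\delta_2|\le\delta:=C\vartheta\log(1/\vartheta)$ by part 1 and (9). The claim follows because $\sup_z|\Phi(z\pm\delta(1+|z|))-\Phi(z)|\le C\delta$ for $\delta\le1/2$. □

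**Remark 2.** Suppose that the candidates are least squares models of full column rank that all contain column $X_j$, and let $c$ select coefficient $j$. Then $a_m^TX_j=1$ for all $m$, so

$$\vartheta\le\eta\max_m\|a_m\|\,\|X_j\|.\tag{10}$$

The maximum is the square root of the largest variance inflation factor. If it is bounded and $\eta\to0$, the interval $\hat\beta^d_j\pm z_{1-\alpha/2}\,\mathrm{se}_c(\hat{\mathbf w})$ has asymptotic coverage $1-\alpha$, uniformly in $\mu$. Part 1 needs no such condition. With a union bound, it makes all $p$ remainders simultaneously negligible, relative to their largest standard errors, when $\eta\log(2p)\to0$.

**Remark 3.** If (3) is computed with a fixed working value $\tilde\sigma$, Theorem 1 holds with $\eta\sigma/\tilde\sigma$ in place of $\eta$. When this quantity is bounded,

$$\sigma^2\operatorname{div}g=\epsilon^Tg-c^T(W+\Delta)=O_{\mathbb P}\big(s_c\sqrt{\log 2M}\big).$$

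So the coverage statement of Remark 2 persists if (2) and the standard error use any $\hat\sigma$ with $(\hat\sigma^2/\sigma^2-1)\sqrt{\log 2M}=o_{\mathbb P}(1)$. The risk bounds below are proved only for known $\sigma$.

We turn to prediction. Define

$$\mathcal R_T:=\min_m\{R(\hat\beta_m)+T\sigma^2\log(1/\pi_m)\}.$$

**Theorem 2.** *Under Assumptions 1–2, the following hold for every design and every $\mu$.*

1. *For least squares models and $T\ge24$,*
$$R(\hat\beta^{MA})\le\mathcal R_T,\qquad R(\hat\beta^d)\le(1+36/T^2)\,\mathcal R_T .$$
2. *For general candidates, if $4/\kappa+12/T<1$, both risks are at most*
$$\frac{(1+6/T)^2}{1-4/\kappa-12/T}\,\mathcal R_T .$$

The proof is in Section 7. The idea is that averaging reduces the loss by the dispersion of the fitted values. By (7), for projections this gain pays both for our modification of the criterion and for the degrees of freedom spent on the weights.

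Take least squares models, $\kappa=2$ and $\pi_m=1/M$. The weights then have excess risk at most $T\sigma^2\log M$, and the fixed-weight variance is in error by at most $3s_c^2/(2T)$. The next theorem shows that this relation cannot be improved. We say that a weight rule $\mathbf w(Y)$, possibly randomized, has *regret at most $\rho$* if

$$R\Big(\sum_m w_m\hat\beta_m\Big)\le\min_mR(\hat\beta_m)+\rho\qquad\text{for all }\mu.$$

**Theorem 3.** *There are absolute constants $c_0>0$ and $k_0$ such that, for each $k\ge k_0$, there exist a design, $M=2^k$ least squares models and a contrast $c$ with the following property under Assumption 1. Let $T\ge1$, let $\mathbf w$ be any rule with regret at most $T\sigma^2\log M$, and let $\hat\theta$ be any estimator. Then:*

1. *The fixed-weight variance is too small:*
$$\sup_\mu\Big[\mathbb E\{\hat\theta-c^T\beta(\mathbf w)\}^2-\mathbb E\,\mathrm{se}_c^2(\mathbf w)\Big]\ge c_0\,s_c^2/T.$$
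2. *The uncorrected average is biased:*
$$\sup_\mu\mathbb E\Big\{\sum_m w_mc^T\hat\beta_m-c^T\beta(\mathbf w)\Big\}\ge c_0\,s_c\sqrt{(\log M)/T}.$$
3. *For $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $\alpha$, such that for all $k\ge k_1(T,\alpha)$,*
$$\inf_\mu\mathbb P\{|\hat\theta-c^T\beta(\mathbf w)|\le z_{1-\alpha/2}\,\mathrm{se}_c(\mathbf w)\}\le1-\alpha-c_\alpha/T .$$

In this design the condition number and the ratio $s_c/\mathrm{se}_c(\mathbf w)$ are bounded by absolute constants. Part 3 of Theorem 1 therefore applies to it. So, as $M\to\infty$, intervals of fixed-weight width can be uniformly valid there exactly when the permitted regret is of larger order than $\sigma^2\log M$. Part 2 shows that a bias correction is needed when $T=O(\log M)$.

The last result explains why two simpler constructions do not suffice. Gaussian splitting chooses the weights from $Y'=Y+\sigma\sqrt{T-1}\,\omega$, where $\omega\sim\mathcal N(0,I_n)$ is independent of $Y$. Inference then uses $Y-\sigma\omega/\sqrt{T-1}$, which inflates the variance by the fraction $1/(T-1)$.

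**Proposition 2.** *Under Assumption 1:*

1. *For all large $M$, there are $M$ least squares models and a contrast with the following property. For selection by Mallows' criterion, and for exponential weights with uniform prior at any temperature, every interval of length at most $\frac12s_c\sqrt{\log M}$ covers $c^T\beta(\mathbf w)$ with probability below $0.93$ at some $\mu$.*
2. *For all $T\ge C$ and $M=2^k$, there are $M$ least squares models for which every rule depending only on $Y'$ has regret at least $T^2\sigma^2(\log M)/C$.*

## 5 Two applications

We first return to the Gaussian design of Léonard et al. (2025). They require $s_0=o(\sqrt n/\log p)$ and a sparse precision matrix, and they center at $\beta_{0,j}$. With the averaged coefficient as center, neither condition is needed, and the same estimator nearly attains the sparse prediction rate.

**Corollary 1.** *Let Assumption 1 hold, let $p\ge2$ and fix $j$. Let the rows of $\mathbf X$ be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma_{jj}(\Sigma^{-1})_{jj}=O(1)$. Let $\mu=\mathbf X\beta_0$, where $\beta_0$ has $s_0\le d:=\lfloor n/(64\log p)\rfloor$ non-zero entries. Use all least squares models $\{j\}\cup S$ with $j\notin S$ and $|S|\le d$, with $\pi_S\propto p^{-|S|}$ and $\kappa=2$. If $n\to\infty$ and $T\to\infty$, however slowly, then uniformly in $\beta_0$,*

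$$\frac1nR(\hat\beta^d)=O\Big(T\sigma^2\frac{(s_0+1)\log p}{n}\Big),\qquad\frac{\hat\beta_j^d-\beta_j(\hat{\mathbf w})}{\mathrm{se}_c(\hat{\mathbf w})}\xrightarrow{d}\mathcal N(0,1),$$

*where $c$ selects coefficient $j$.*

The MA literature usually compares with the best weight vector, whose risk is $R^*=\min_{\mathbf w\in\mathcal H}R(\sum_m w_m\hat\beta_m)$. We reach this benchmark by using a grid of fixed averages as candidates. The result is again an average of the original models.

**Corollary 2.** *Under Assumption 1, consider $M$ least squares models with $R^*\ge\sigma^2r_n$ for a known sequence $r_n$. Suppose that either*

1. *the models are nested, with distinct positive dimensions, and $r_n\to\infty$; or*
2. *$r_n/(M\log n)\to\infty$ and $\|\mu\|^2\le\sigma^2n^a$ for a known constant $a$.*

*Then the grid, $\pi$, $\kappa$ and $T$ can be chosen so that $R(\hat\beta^d)\le\{1+o(1)\}R^*$ and Theorem 1 holds with $\eta\to0$.*

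## 6 Conclusion

With Gaussian errors of known variance, one non-randomized MA estimator can predict almost as well as the best of any list of least squares models and be approximately Gaussian around its averaged population coefficient. Making the fixed-weight variance accurate to order $s_c^2/T$ costs an excess risk of order $T\sigma^2\log M$, and in the worst case this cost is unavoidable.

The results have three limits. The correction relies on Gaussian errors. The candidates are linear, so the Lasso path itself is not covered. Finally, (3) is a convex program in $M$ variables, so we give no efficient algorithm for exponentially long lists such as that of Corollary 1.

## 7 Supplementary material: proofs

We take $\sigma=1$ throughout.

### Proof of Theorem 2

Let $\hat\mu=\mathbf X\hat\beta^{MA}$ and put

$$\ell=\|\hat\mu-\mu\|^2,\qquad \ell_m=\|S_mY-\mu\|^2,\qquad D=\sum_m\hat w_m\|S_mY-\hat\mu\|^2.$$

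Then $\sum_m\hat w_m\ell_m=\ell+D$ and $\|Y-\hat\mu\|^2=\sum_m\hat w_m\|\bar S_mY\|^2-D$.

*Step 1: a basic inequality.* Since $\sum_m\nabla\hat w_m=0$, (7) and the Cauchy–Schwarz inequality give

$$\operatorname{div}\hat\mu-\sum_m\hat w_m\operatorname{tr}S_m=\sum_m(\nabla\hat w_m)^T(S_mY-\hat\mu)\le\frac{3\sqrt{UD}}T .$$

By (6), the derivative of $\hat\mu$ grows at most linearly in $Y$. Stein's identity therefore gives $\mathbb E\ell=\mathbb E\{\|Y-\hat\mu\|^2+2\operatorname{div}\hat\mu\}-n$. Comparison with the vertices of $\mathcal H$ shows that $\mathbb EC_n(\hat{\mathbf w})\le n+\mathcal R_T$. With the second inequality in (7), we obtain

$$\mathcal A:=\mathbb E\{\ell+D+T\,\mathrm{KL}(\hat{\mathbf w})\}\le\mathcal R_T+\mathbb E\Big\{\frac U\kappa+\frac{6\sqrt{UD}}T\Big\}.\tag{11}$$

Also, by (7),

$$\|\mathbf X\hat\beta^d-\hat\mu\|\le\sum_m\|\nabla\hat w_m\|\le3\sqrt U/T.\tag{12}$$

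*Step 2: least squares models.* Here $\bar S_m^2=\bar S_m$, so $U=D$. Since $1/\kappa+6/T\le3/4$, (11) gives $\mathbb E(\ell+D/4)\le\mathcal R_T$. Part 1 follows from (12) and

$$(\sqrt\ell+3\sqrt D/T)^2\le(1+36/T^2)(\ell+D/4).$$

*Step 3: general candidates.* We have $\bar S_m^2Y-\epsilon=\bar S_m(\mu-S_mY)-S_m\epsilon$. Taking $z=\epsilon$ in the definition of $U$ gives

$$U\le2\sum_m\hat w_m(\ell_m+\|S_m\epsilon\|^2).$$

The variable

$$\zeta_m=\tfrac12(\|S_m\epsilon\|^2-\ell_m)=\epsilon^TS_m\bar S_m\mu-\tfrac12\|\bar S_m\mu\|^2$$

satisfies $\mathbb Ee^{\zeta_m}\le1$. Also $\sum_m\hat w_m\zeta_m\le\mathrm{KL}(\hat{\mathbf w})+\log\sum_m\pi_me^{\zeta_m}$. By Jensen's inequality, $\mathbb E\sum_m\hat w_m\zeta_m\le\mathbb E\,\mathrm{KL}(\hat{\mathbf w})$. Hence

$$\mathbb EU\le4\,\mathbb E\{\ell+D+\mathrm{KL}(\hat{\mathbf w})\}\le4\mathcal A.$$

As $\mathbb ED\le\mathcal A<\infty$, (11) yields $\mathcal A\le\mathcal R_T+(4/\kappa+12/T)\mathcal A$. Finally, $R(\hat\beta^{MA})\le\mathcal A$, and $R(\hat\beta^d)\le(1+6/T)^2\mathcal A$ by (12). □

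### Proof of Theorem 3

We place on $\mu$ a Gaussian prior whose scale is itself random. Knowledge of the prior lowers the posterior variance of the target, while uncertainty about the scale raises it. A small regret forces the second effect to dominate. Related information bounds for random targets appear in Zhang (2005).

*Step 1: design and prior.* Let $\gamma$ be a small absolute constant and $\gamma'=\sqrt{1-\gamma^2}$. The constants $C$ below do not depend on $\gamma$. Let $k\ge\gamma^{-3}$ and $r\ge\gamma^{-2}\sqrt T$.

Take $n=p=2k$ and an orthonormal basis $e_1,f_1,\dots,e_k,f_k$ of $\mathbb R^n$. The columns of $\mathbf X$ are the vectors $\pm\gamma'e_i+\gamma f_i$. Model $u\in\{-1,1\}^k$ uses the orthonormal columns $u_i\gamma'e_i+\gamma f_i$, $i\le k$. Let $c=k^{-1/2}(1,\dots,1)^T$, so that $s_c=1$. For a rule $\mathbf w$, put

$$t_i=\sum_uw_uu_i\in[-1,1],\qquad h=\big(\gamma't_1/\sqrt k,\dots,\gamma't_k/\sqrt k,\gamma\big)^T.$$

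Then $\mathrm{se}_c(\mathbf w)=\|h\|\in[\gamma,1]$.

Let $B_0=1/(1+r^2)$. Draw $B$ from the squared-cosine density $q$ on $[(1-\gamma)B_0,B_0]$. This density vanishes at the endpoints and has Fisher information $4\pi^2/(\gamma B_0)^2$. Given $B$, draw $x\sim\mathcal N(0,(B^{-1}-1)I_{k+1})$, whose coordinates have variance between $r^2$ and $2r^2$. Set

$$\mu=\sum_{i\le k}(x_ie_i+bf_i),\qquad b=r+x_{k+1}/\sqrt k.$$

The target is $c^T\beta(\mathbf w)=h^Tx+\gamma r\sqrt k$.

Define $Z_i=e_i^TY$ for $i\le k$ and $Z_{k+1}=k^{-1/2}\sum_if_i^TY-r\sqrt k$. Then $Z-x$ is standard normal, and the remaining coordinates of $Y$ are independent of $(B,x,Z)$. We absorb any randomization into these coordinates. Thus

$$Z\mid B\sim\mathcal N(0,B^{-1}I_{k+1}),\qquad x\mid Y,B\sim\mathcal N\big((1-B)Z,(1-B)I_{k+1}\big).\tag{13}$$

All expectations below include the prior.

*Step 2: a small regret aligns $t_i$ with the sign of $x_i$.* Let $S=\sum_uw_uS_u$. A calculation in each plane $(e_i,f_i)$ gives

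$$\|(I_n-S)\mu\|^2=\sum_{i\le k}\big\{\gamma^4x_i^2+\gamma'^4b^2-2\gamma\gamma'b\,t_ix_i+\gamma^2\gamma'^2t_i^2(x_i^2+b^2)\big\}.$$

Put $Q=k^{-1}\sum_{i\le k}(|x_i|-t_ix_i)\ge0$. The last display exceeds its value for the model $u_i=\operatorname{sign}x_i$ by at least $2\gamma\gamma'bkQ-\gamma^2\|\mu\|^2$. The risk of that model is its squared bias plus $k$. Moreover,

$$\|SY-\mu\|^2\ge\|(I_n-S)\mu\|^2-2\|\mu\|\|\epsilon\|.$$

Since $\mathbb E\|\mu\|^2\le Ckr^2$, the regret bound implies $\gamma\,\mathbb E(bQ)\le C(T+r+\gamma^2r^2)$. Also $\mathbb E(|b-r|Q)\le Cr^2/\sqrt k$. By the choice of $r$ and $k$,

$$\mathbb EQ\le C\gamma r.\tag{14}$$

Next,

$$\frac{h^TZ}{\sqrt k}\ge\gamma'\Big\{\frac1k\sum_{i\le k}|x_i|-Q-\frac1k\sum_{i\le k}|Z_i-x_i|\Big\}+\frac{\gamma Z_{k+1}}{\sqrt k}.\tag{15}$$

Taking expectations and using (14), we get

$$\mathbb E\,h^TZ\ge(1-C\gamma)\,r\sqrt{2k/\pi}.\tag{16}$$

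*Step 3: variance and bias.* Let $\delta=\hat\theta-\gamma r\sqrt k-(1-B)h^TZ$. By (13),

$$\mathbb E\{\hat\theta-c^T\beta(\mathbf w)\}^2-\mathbb E\|h\|^2=\mathbb E\delta^2-\mathbb E(B\|h\|^2)\ge\mathbb E\delta^2-B_0.\tag{17}$$

We may assume $\mathbb E\delta^2<\infty$, and we use the van Trees argument (Gill and Levit, 1995). Let $\xi$ be the derivative in $B$ of the logarithm of the joint density of $(B,Y)$. Integration by parts in $B$ gives $\mathbb E(\delta\xi)=-\mathbb E\,h^TZ$. Further,

$$\mathbb E\xi^2=\mathbb E\frac{k+1}{2B^2}+\frac{4\pi^2}{\gamma^2B_0^2}\le(1+C\gamma)\frac k{2B_0^2}.$$

By the Cauchy–Schwarz inequality, (16) and $r^2B_0\ge1-\gamma$,

$$\mathbb E\delta^2\ge(1-C\gamma)\frac4\pi B_0.$$

Since $4/\pi>1.27$, (17) is at least $B_0/5$ for small $\gamma$. Taking $r=\gamma^{-2}\sqrt T$ proves part 1.

By (13) and (16), the bias in part 2, averaged over the prior, is

$$\mathbb E\,h^T(Z-x)=\mathbb E(Bh^TZ)\ge B_0\mathbb E\,h^TZ-\gamma B_0\mathbb E\|Z\|\ge B_0r\sqrt k/2 .$$

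With the same $r$, this proves part 2.

*Step 4: coverage.* Fix $r$ and let $k\to\infty$. Put $\hat B=(k+1)/\|Z\|^2$. By (13), $Z$ is an i.i.d. sample from a normal scale family. By the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), the posterior law of $\sqrt k(B-\hat B)$ is within $o_{\mathbb P}(1)$ of $\mathcal N(0,2\hat B^2)$ in total variation.

Combining this with (13), the posterior law of the target is within $o_{\mathbb P}(1)$, uniformly in $h$, of a normal law with variance $v\|h\|^2$, where

$$v=1-\hat B+\frac{2\hat B^2(h^TZ)^2}{k\|h\|^2}.$$

Any interval of half-length $z_{1-\alpha/2}\|h\|$ thus has posterior probability at most $\psi(v)+o_{\mathbb P}(1)$, where $\psi(v)=2\Phi(z_{1-\alpha/2}/\sqrt v)-1$.

With probability tending to one, $|\hat B/B_0-1|\le2\gamma$, and then $v\ge1-2B_0$. Recall that $\sqrt{2/\pi}>0.79$. By (14), (15), Markov's inequality and the law of large numbers, we have in addition $h^TZ\ge0.76\,r\sqrt k$ with probability at least $0.99$, for small $\gamma$ and large $k$. On that event $v\ge1+B_0/10$, because $2(0.76)^2>1.15$. The coverage averaged over the prior is therefore at most

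$$0.99\,\psi(1+B_0/10)+0.01\,\psi(1-2B_0)+o(1)=1-\alpha-0.079\,|\psi'(1)|B_0+O(B_0^2)+o(1).$$

Taking $r$ equal to $\sqrt T$ times a large constant depending on $\alpha$ proves part 3. □

### Proof of Proposition 2

*Part 1.* Take $\mathbf X=I_M$, the $M$ one-variable models and $c=(1,\dots,1)^T$, so that $s_c=1$. Define $\tau$ by $M\{1-\Phi(\tau)\}=1$; then $\tau\sim\sqrt{2\log M}$. Let $\mu_m=b+\tau\zeta_m/2$, where the $\zeta_m$ are i.i.d. Bernoulli variables with odds $e^{-3\tau^2/8}$. The posterior odds of $\zeta_m=1$ are $\exp\{\tau(Y_m-b-\tau)/2\}$.

Let $\hat m$ maximize $Y_m$ and put $\Xi=\tau(Y_{\hat m}-b-\tau)$. By Mills' ratio,

$$M\,\mathbb P(Y_1-b>\tau+u/\tau)\to e^{-u}+2e^{-u/2}.$$

Hence $\mathbb P(0\le\Xi\le4)\to\exp(-e^{-4}-2e^{-2})-e^{-3}>0.69$. On this event both values of $\zeta_{\hat m}$ have posterior probability at least $1/(1+e^2)>0.119$. So, for large $M$ and every $b$, any interval shorter than $\tau/2$ misses $\mu_{\hat m}$ with probability at least $0.08$.

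Mallows' criterion selects the largest $Y_m^2$, and exponential weights are proportional to $\exp(Y_m^2/T)$ for some $T>0$. In both cases $c^T\beta(\mathbf w)-\mu_{\hat m}\to0$ in probability as $b\to\infty$. The claim follows because $\frac12\sqrt{\log M}<\tau/2-1$ for large $M$.

*Part 2.* Take the identity design with $k$ blocks of size $d=\lfloor T^2/72\rfloor$, and let the models be all unions of blocks. Let the blocks of $\mu$ be independent, each equal to zero or drawn from $\mathcal N(0,4I_d)$ with probability $1/2$. The best model has average risk at most $kd/2$.

Fix a block and let $t\in[0,1]$ be the total weight of the models that contain it. Write $\mathbb E_0$ and $\mathbb E_1$ for expectations given that the block is zero or non-zero. In these two cases the loss in the block is $dt^2$ and $d\{t^2+4(1-t)^2\}$, up to errors whose supremum over $t$ has mean at most $C\sqrt d$.

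The two conditional laws of $Y'$ differ only in this block, where they are $\mathcal N(0,TI_d)$ and $\mathcal N(0,(T+4)I_d)$. Their Kullback–Leibler divergence is at most $4d/T^2$, so their total variation distance is at most $1/6$. Thus $\mathbb E_0t^2\ge\mathbb E_1t^2-1/6$. Since $2t^2+4(1-t)^2\ge4/3$, the regret is at least

$$k\Big\{\frac d2\Big(\frac43-\frac16-1\Big)-C\sqrt d\Big\}.$$

This is at least $kT^2/C$ for large $T$. □

### Proof of Corollary 1

We have $\sum_Sp^{-|S|}\le e$, so $\log(1/\pi_S)\le1+|S|\log p$. Part 1 of Theorem 2, applied with the true support, gives the risk bound.

Given the other columns, $X_j$ is Gaussian with covariance $\tau^2I_n$, where $\tau^2=1/(\Sigma^{-1})_{jj}$. The quantity $\|a_S\|^{-2}$ is the residual sum of squares of $X_j$ on the columns in $S$. It is therefore stochastically at least $\tau^2\chi^2_{n-d}$. Since $d\le n/2$, it is below $n\tau^2/4$ with probability at most $e^{-n/32}$.

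There are at most $p^d\le e^{n/64}$ models. Hence $\max_S\|a_S\|\|X_j\|=O_{\mathbb P}(1)$. We conclude by (10) and part 3 of Theorem 1, applied conditionally on $\mathbf X$. □

### Proof of Corollary 2

Fixed averages of projections satisfy Assumption 2 and do not increase $s_c$. In both cases we take $T=\kappa^2$ with $\kappa\to\infty$, so that $\eta\to0$. By part 2 of Theorem 2, it suffices to show that $\mathcal R_T\le\{1+o(1)\}R^*$.

*Case 1.* Order the models by dimension and let $N=\kappa=\lceil r_n^{1/5}\rceil$. Use the candidates $N^{-1}\sum_{l\le N}\hat\beta_{m_l}$, with prior proportional to $\prod_lm_l^{-2}$.

Let $\mathbf w$ attain $R^*$. Its hat matrix has eigenvalue $\lambda_i=\sum_{m\ge i}w_m$ on the $i$th increment of the nested spaces. Round $\lambda_i$ to a multiple of $1/N$, downwards if $\lambda_i<1/2$ and upwards otherwise. The rounded sequence is non-increasing and starts at one, so it defines a candidate. Each of $\lambda_i$ and $1-\lambda_i$ grows by a factor of at most $1+2/N$. The risk of this candidate is thus at most $(1+2/N)^2R^*$.

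Its variance term is at least $\max_lm_l/N^2$, so $\max_lm_l\le9N^2R^*$. Its prior term is therefore at most $CTN\log(NR^*)=o(R^*)$.

*Case 2.* Use the uniform prior on the weight vectors whose entries are multiples of $1/N$, with $N=\lceil M\sqrt{n^a+n}\rceil$. One of them is within $M/N$ of the optimal vector in $\ell_1$ norm. Since $\mathbb E\|Y\|^2\le n^a+n$, its risk is at most $(\sqrt{R^*}+1)^2$.

For large $n$ we have $M\le r_n\le n^a+n$. So the logarithm of the number of candidates is at most $M\log(N+1)=O(M\log n)$. The choice $\kappa=\{r_n/(M\log n)\}^{1/4}$ makes the prior term $o(R^*)$. □
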